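# A Short Proof of the Frank-Wolfe Guarantee for Experimental Design Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Su, Joe-Wong, Yeh, and Ioannidis give a $1-1/e$ guarantee for a Frank-Wolfe algorithm that allocates multicast rates from Gaussian sources to Bayesian learners. We prove this guarantee by a short, self-contained argument, for the same algorithm and gradient estimator and with a smaller additive error. The key observation is that the objective, previously described as non-concave, is concave, as a $2\times2$ determinant shows. Concavity leaves a surplus in each Frank-Wolfe step, and the same surplus bounds the variance caused by sampling Poisson arrivals. A single estimation lemma then suffices.

**Index Terms**—Experimental design, concavity, Poisson arrivals, Frank-Wolfe algorithm.

## I. Introduction

An *experimental design network* [2] carries streams of labeled data from sources to learners, each of which fits a Bayesian linear model. The task is to choose transmission rates, within link capacities, that make these models as accurate as possible. Li et al. [1] treat Gaussian sources and multicast transmissions. Their main result [1, Thm. 2] is that a Frank-Wolfe (FW) variant with sampled gradients attains a $1-1/e$ fraction of the optimum, up to small errors. Their distributed algorithm inherits its approximation ratio from this theorem.

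The proof in [1], the only one we know of, passes through nine lemmas and draws on two lemmas of [2] and three cited tail inequalities. It also leaves a dependence untreated. The estimator draws $N_1$ arrival vectors and reuses each with $N_2$ feature samples, but [1, Lem. 5] applies a Chernoff bound as though all the resulting terms were independent.

We make three **contributions**:

- We show that the objective is concave. The same calculation gives the monotonicity and DR-submodularity of [1, Thm. 1].
- We analyze the estimator in one lemma, which accounts for the reuse of arrival vectors and requires no truncation of the Gaussian features.
- We deduce the guarantee for every number of iterations, with explicit constants. No result of [1] or [2] is assumed.

Technically, the proof turns on the quantity $V=\langle\lambda,\nabla U(\lambda)\rangle\ge0$, where $U$ is the objective. The usual analysis uses $\langle\lambda^*,\nabla U(\lambda)\rangle\ge U(\lambda^*)-U(\lambda)$. Concavity adds $V$ to the right-hand side. The variance due to arrivals is at most a multiple of $V$, so the added term pays for it.

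Sec. II discusses earlier work and Sec. III sets up the model. Sec. IV states the results, Sec. V applies them to the distributed algorithm, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

**Experimental Design.** Liu et al. [2] introduce the network model, the Poisson gradient formula, and the truncated estimator. We reprove their truncation bound [2, Lem. 4] in App. B. The model, nested estimator, and guarantee studied here are those of Li et al. [1]. The determinant-lemma argument for submodularity of the D-optimality criterion appears in Horel et al. [3].

**Submodular Maximization.** The algorithm is the continuous greedy method of Calinescu et al. [4], in the form given by Bian et al. [5]. Our final recursion is theirs, with inexact directions handled as in [2, Lem. 2].

**Concavity under Poisson Sampling.** Dughmi, Roughgarden, and Yan [6] obtain concavity of Poisson-rounded matroid rank functions from a negative semidefinite discrete Hessian. We follow that plan for log-determinants. Kireeva and Mourrat [7] study the corresponding Hessian for mutual information. For Gaussian channels they prove a two-channel inequality, as well as semidefiniteness in the low signal-to-noise limit, and they show that concavity fails for general channels. Our power-series step is the classical one for dot-product kernels [8].

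**Sampled Gradients.** The standard analysis of stochastic FW uses batches that grow quadratically with the iteration count [9]. The surplus $V$ allows the number of independent arrival vectors to be nearly linear. We use the textbook symmetrization identity for the variance and the exponential-moment method [10].

## III. Problem Formulation

We use the model of [1]. Logarithms are natural.

**Network.** A directed graph with link capacities $\mu^e$ contains sources $\mathcal S$ and learners $\mathcal L$. Learner $\ell$ receives data of type $t^\ell$ from each source $s$ over one fixed path. We index paths by $i=(\ell,s)$ and write $P=|\mathcal L||\mathcal S|$ for their number, which is $P_{\mathtt{TOT}}$ in [1].

**Network Constraints.** Source $s$ generates type $t$ at rate $\bar\lambda_{s,t}$ and sends it over a set of paths $\mathcal P_{s,t}$. The feasible set $\mathcal D$ consists of the rate vectors $\lambda\in\mathbb R_+^P$ such that
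$$\sum_{s,t}\ \max_{i\in\mathcal P_{s,t}:\,e\in i}\lambda_i\le\mu^e,\qquad \max_{i\in\mathcal P_{s,t}}\lambda_i\le\bar\lambda_{s,t}\tag{1}$$
for all $e$ and all $s,t$. This set is compact, convex, and contains $0$.

**Data Sources and Learners.** During a period of length $T$, path $i=(\ell,s)$ delivers the first $n_i\sim\mathrm{Poisson}(T\lambda_i)$ terms of an i.i.d. sequence $x_{i,1},x_{i,2},\ldots\sim N(0,\Sigma_s)$. The labels have noise variance $\sigma_i^2=\sigma^2_{s,t^\ell}$. At each learner, all counts and features are independent. Learner $\ell$ has prior covariance $\Sigma_0^\ell$, and all covariances are positive definite.

**D-Optimal Design Objective.** Let $X$ denote the array of features. The objective of learner $\ell$ is the log-determinant of its posterior precision:
$$G^\ell(X,n)=\log\det\Big((\Sigma_0^\ell)^{-1}+\sum_{i\in\{\ell\}\times\mathcal S}\ \sum_{r=1}^{n_i}\frac{x_{i,r}x_{i,r}^\top}{\sigma_i^2}\Big).$$
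This is the sign used in the proofs of [1]; Eq. (7) there has the opposite sign. The problem is to maximize over $\mathcal D$ the utility $U$ defined by
$$F(X,n)=\sum_\ell\big(G^\ell(X,n)-G^\ell(X,0)\big),\qquad f(n)=\mathbb E_XF(X,n),\qquad U(\lambda)=\mathbb E f(n).$$
Each summand concerns one learner, so we may take counts and features to be independent across learners too. Note that $U$ is defined on all of $\mathbb R_+^P$ and that $U(0)=0$. We set
$$\lambda_{\rm MAX}=\max_{\lambda\in\mathcal D}\|\lambda\|_1,\qquad m=T\lambda_{\rm MAX},\qquad B=\max_{i=(\ell,s)}\log\Big(1+\frac{\operatorname{tr}(\Sigma_0^\ell\Sigma_s)}{\sigma_i^2}\Big).$$

## IV. Centralized Algorithm

### A. Concavity

Write $D_if(n)=f(n+e_i)-f(n)$, where $e_i$ is the $i$-th basis vector, and define $D_iF$ likewise. A smooth function is continuous DR-submodular exactly when its Hessian has no positive entry.

**Theorem 1.** *For all $n,i,j$, we have $0\le D_if(n)\le B$ and $-B\le D_iD_jf(n)\le0$, and the matrix $[D_iD_jf(n)]_{i,j}$ is negative semidefinite. Furthermore,*
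$$\partial_iU=T\,\mathbb E D_if(n),\qquad \partial_i\partial_jU=T^2\,\mathbb E D_iD_jf(n).\tag{2}$$
*Hence $U$ is monotone, continuous DR-submodular, and concave on $\mathbb R_+^P$.*

App. A contains the proof, which does not use Gaussianity. The theorem corrects the description of $U$ as non-concave in [1], and it conflicts with the numerical example in [2, footnote 5]. That example has one learner and scalar features, a case that can be checked separately. With $z_i^2=\Sigma_0x_{i,1}^2/\sigma_i^2$, Frullani's integral for the logarithm gives
$$U(\lambda)=\int_0^\infty\Big(1-e^{-T\sum_i\lambda_i\mathbb E[1-e^{-\tau z_i^2}]}\Big)\frac{e^{-\tau}}{\tau}\,d\tau,$$
and the integrand is concave in $\lambda$.

### B. Algorithm Overview

**Frank-Wolfe Variant.** The algorithm of [1] sets $\lambda(0)=0$ and, for $k=0,\dots,K-1$, computes
$$v(k)\in\arg\max_{v\in\mathcal D}\langle v,\hat g(k)\rangle,\qquad \lambda(k+1)=\lambda(k)+v(k)/K.\tag{3}$$
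Here $\hat g(k)$ is the estimate of $\nabla U(\lambda(k))$ defined in Sec. IV-C. It has a truncation level $n'$ and sample sizes $N_1,N_2$, and it uses fresh samples at each iteration.

**Theorem 2.** *Let $0<\epsilon_0,\epsilon_1<1$, let $K\ge1$ be any integer, and put $\Lambda=\log(3PK/\epsilon_0)$. Suppose that*
$$n'\ge2m+\log\frac1{\epsilon_1},\qquad N_1\ge16K\Lambda\max\{T,1/P\},\qquad N_2\ge8TK.\tag{4}$$
*Then $\lambda(K)\in\mathcal D$ and, with probability greater than $1-\epsilon_0$,*
$$U(\lambda(K))\ge(1-e^{\epsilon_1-1})\max_{\lambda\in\mathcal D}U(\lambda)-\big(T^2P\lambda_{\rm MAX}^2+2\lambda_{\rm MAX}\big)\frac BK.\tag{5}$$

App. C contains the proof. This theorem implies [1, Thm. 2], as we now check.

*Additive error.* The error $\epsilon_2$ of [1] is the last term of (5) with $\operatorname{tr}(\Sigma_0^\ell\Sigma_s)$ replaced by $\|\Sigma_0^\ell\|c_s^2$. Here $\|\cdot\|$ is the spectral norm and $c_s=\|\Sigma_s\|^{1/2}\big(4\sqrt d+2\sqrt{\log(1/\delta)}\big)$, where $d$ is the feature dimension. Since $\operatorname{tr}(\Sigma_0^\ell\Sigma_s)\le d\|\Sigma_0^\ell\|\|\Sigma_s\|$, our error is smaller for every $\delta\in(0,1)$.

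*Iterations and truncation.* The proof in [1] chooses $K$ subject to
$$K\le\frac{\epsilon_0}{3P(|\mathcal S|-1)\epsilon_1},\tag{6}$$
whereas the printed statement has $\epsilon_1$ in the numerator. Thm. 2 allows every $K$, so it covers both readings. As in [1], we may take $n'=O(\lambda_{\rm MAX}T+\log(1/\epsilon_1))$.

*Sample sizes.* The statement in [1] asks for $N_1=N_2=\Omega\big(TK\sqrt{\Lambda(n'+1)}\big)$. For $|\mathcal S|\ge2$, which (6) presupposes, (6) gives $1<\Lambda\le\log(1/\epsilon_1)\le n'$. Therefore (4) holds with
$$N_1=N_2=\Big\lceil16\max\{T,1/P\}\,K\sqrt{\Lambda(n'+1)}\,\Big\rceil.$$
This matches the order in [1], with an absolute constant, whenever $T\ge1/P$. For $T<1/P$ it is larger by the factor $1/(TP)$, which the $\Omega$ permits. Even then, the total sample budget of [1] suffices if it is divided differently (see the end of App. C).

### C. Gradient Estimation

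Fix $\lambda\in\mathcal D$ and a path $i$. Let $p(r)=\mathbf P[n_i=r]$, and let $n|_r$ denote $n$ with its $i$-th coordinate set to $r$. Draw independent arrival vectors $n^a$ for $a\le N_1$. For each of them, draw independent feature arrays $X^{a,b}$ for $b\le N_2$. The estimator of [1, Eq. (17)] is
$$\hat g_i=\frac T{N_1N_2}\sum_{a,b}Z(X^{a,b},n^a),\qquad Z(X,n)=\sum_{r=0}^{n'}p(r)\,D_iF(X,n|_r).$$
It reads only finitely many features, all belonging to the learner on path $i$.

**Lemma 1.** *Let $V=\langle\lambda,\nabla U(\lambda)\rangle$ and let $n'$ satisfy (4). For any $\eta\in(0,1]$ and $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*
$$\Big(1-\frac{\epsilon_1}2\Big)\partial_iU-\xi\le\hat g_i\le\partial_iU+\xi,\qquad\text{where}\quad \xi=4TB\Big(\frac\Lambda{\eta N_1}+\frac\eta{N_2}\Big)+\frac{\eta TV}4.$$

App. B contains the proof.

## V. Distributed Algorithm

The distributed algorithm of [1] replaces each maximum in (1) by a $\theta$-norm, obtaining a set $\mathcal D_\theta$. It then finds $v(k)$ by a primal-dual iteration. Convergence of that iteration is a separate matter, for which [1] appeals to Feijer and Paganini [11], and we do not revisit it. Concavity does quantify the cost of the relaxation.

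**Corollary 1.** *If each $v(k)$ in (3) is instead a maximizer over $\mathcal D_\theta$, where $\theta\ge1$, then Thm. 2 holds with ratio $|\mathcal L|^{-1/\theta}(1-e^{\epsilon_1-1})$.*

*Proof.* Put $c=|\mathcal L|^{-1/\theta}$. Each maximum in (1) has at most $|\mathcal L|$ entries, so $c\mathcal D\subseteq\mathcal D_\theta\subseteq\mathcal D$. In App. C, replace the optimum $\lambda^*$ by $c\lambda^*$. Concavity and $U(0)=0$ give $U(c\lambda^*)\ge cU(\lambda^*)$. ∎

## VI. Conclusion

The guarantee of Li et al. follows from a determinant identity, one estimation lemma, and the continuous greedy recursion. The identity also shows that rate allocation in these networks is a convex program. This suggests applying distributed convex methods to approach the optimum itself.

## Appendix A: Proof of Theorem 1

For $i=(\ell,s)$, let $z_{i,r}\in\mathbb R^{d|\mathcal L|}$ equal $(\Sigma_0^\ell)^{1/2}x_{i,r}/\sigma_i$ in block $\ell$ and zero elsewhere. Then $\mathbb E\|z_{i,r}\|^2\le e^B-1$, and
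$$F(X,n)=\log\det M,\qquad M=I+\sum_i\sum_{r\le n_i}z_{i,r}z_{i,r}^\top\succeq I.$$
We use the identity $\det(M+AA^\top)=\det M\cdot\det(I+A^\top M^{-1}A)$ twice.

First let $A$ be the single column $z=z_{i,n_i+1}$. This gives
$$0\le D_iF(X,n)=\log(1+z^\top M^{-1}z)\le\log(1+\|z\|^2).\tag{7}$$
By Jensen's inequality, $0\le D_if\le B$. Consequently $D_iD_jf\ge-B$.

Next let $A$ have two columns $y,y'$. Expanding the $2\times2$ determinant gives
$$\frac{\det(M+yy^\top+y'y'^\top)\,\det M}{\det(M+yy^\top)\det(M+y'y'^\top)}=1-\langle u(y),u(y')\rangle^2,\qquad u(y)=\frac{M^{-1/2}y}{\sqrt{1+y^\top M^{-1}y}},$$
where $\|u(y)\|<1$. Take $y$ and $y'$ distributed as $z_{i,1}$ and $z_{j,1}$, independent of each other and of $M$. The expected logarithm of the left side is $D_iD_jf(n)$. This includes the case $i=j$, because successive features on a path are i.i.d.

Define the tensors $w_{i,q}=\mathbb E[u(y)^{\otimes2q}\mid M]$. By monotone convergence and the independence of $y$ and $y'$ given $M$,
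$$D_iD_jf(n)=-\sum_{q\ge1}\frac1q\,\mathbb E\langle u(y),u(y')\rangle^{2q}=-\sum_{q\ge1}\frac1q\,\mathbb E\langle w_{i,q},w_{j,q}\rangle.$$
The first expression is nonpositive. The second exhibits $-[D_iD_jf(n)]_{i,j}$ as a convergent sum of expected Gram matrices, so this matrix is positive semidefinite.

Finally, $p(r)=\mathbf P[n_i=r]$ satisfies $\partial_ip(r)=T(p(r-1)-p(r))$, with $p(-1)=0$. Since $0\le f(n)\le B\|n\|_1$, we may differentiate the series for $U$ term by term. Shifting the summation index gives (2). ∎

## Appendix B: Proof of Lemma 1

Let
$$Y(n)=\mathbb E_XZ(X,n)=\sum_{r\le n'}p(r)D_if(n|_r)\in[0,B].$$

**Mean.** By Thm. 1, $\Delta(r)=\mathbb ED_if(n|_r)$ is nonnegative and nonincreasing, and $\partial_iU=T\sum_{r\ge0}p(r)\Delta(r)$. The mean $\mathbb E\hat g_i$ retains the terms with $r\le n'$, where $\Delta$ is largest. Thus
$$\mathbf P[n_i\le n']\,\partial_iU\le\mathbb E\hat g_i\le\partial_iU.$$
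Moreover, $\mathbf P[n_i>n']\le e^{-n'-1}\mathbb Ee^{n_i}\le e^{2m-n'-1}\le\epsilon_1/2$. It remains to show that $|\hat g_i-\mathbb E\hat g_i|\le\xi$ with the stated probability.

**Variance due to arrivals.** Let $\tilde n$ be an independent copy of $n$. We have $\tilde n|_r\le n|_r+\tilde n$. Since $D_if$ is nonincreasing and $f$ is nondecreasing,
$$D_if(n|_r)-D_if(\tilde n|_r)\le D_if(n|_r)-D_if(n|_r+\tilde n)\le f(n|_r+\tilde n)-f(n|_r).$$
Multiply by $p(r)$ and sum over $r\le n'$. The right side is nonnegative, so its sum may be extended to all $r$. As $n+\tilde n$ is the arrival vector for rates $2\lambda$, concavity gives
$$\mathbb E\big(Y(n)-Y(\tilde n)\big)_+\le U(2\lambda)-U(\lambda)\le V.$$
By symmetry,
$$\operatorname{Var}Y=\mathbb E\big[\big(Y(n)-Y(\tilde n)\big)_+^2\big]\le BV.\tag{8}$$

**Concentration.** In (7), write $\|z\|^2=\kappa Q$, where $\kappa=\mathbb E\|z\|^2$ and $Q$ is a convex combination of $\chi_1^2$ variables. Convexity gives $\mathbb Ee^{Q/4}\le\sqrt2$. Bernoulli's inequality gives $1+\kappa Q\le(1+\kappa)^{1+Q}$, so $D_iF\le B(1+Q)$. The weights $p(r)$ in $Z$ sum to at most one, so convexity again yields
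$$\mathbb E_Xe^{Z/(4B)}\le e^{1/4}\sqrt2<2.$$
For $w\ge0$ and $|h|\le1$, the power series shows that $e^{hw}\le1+hw+h^2(e^w-1)$. Hence
$$\mathbb E_Xe^{hZ/(4B)}\le e^{hY/(4B)+h^2}.\tag{9}$$
Similarly, (8) and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb Ee^{h(Y-\mathbb EY)/(4B)}\le e^{h^2V/(16B)}.\tag{10}$$
Condition on the arrival vectors and apply (9), with $h=\pm\eta/N_2$, to each of the $N_1N_2$ independent feature arrays. Then apply (10), with $h=\pm\eta$, to each of the $N_1$ independent arrival vectors. The result is
$$\mathbb E\exp\Big(\pm\frac{\eta N_1(\hat g_i-\mathbb E\hat g_i)}{4TB}\Big)\le\exp\Big(\eta^2N_1\Big(\frac1{N_2}+\frac V{16B}\Big)\Big).$$
By Markov's inequality, each of the events $\pm(\hat g_i-\mathbb E\hat g_i)>\xi$ has probability at most $e^{-\Lambda}$. ∎

## Appendix C: Proof of Theorem 2

Every iterate is a convex combination of $0$ and points of $\mathcal D$, so it lies in $\mathcal D$. Apply Lem. 1 with $\eta=1/(m+1)$ to each coordinate at each iteration, conditionally on the past. All $PK$ conclusions hold except with probability at most $2PKe^{-\Lambda}<\epsilon_0$. Assume that they hold.

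Let $\lambda^*$ be optimal, and put
$$\alpha=1-\frac{\epsilon_1}2,\qquad R=8mB\Big(\frac\Lambda{\eta N_1}+\frac\eta{N_2}\Big).$$
Consider an iterate $\lambda=\lambda(k)$ and its direction $v=v(k)$. Since $\eta m\le1$ and $V\ge0$, we have $2\lambda_{\rm MAX}\xi\le R+V/2$. Lem. 1, the inequality $\langle v,\hat g\rangle\ge\langle\lambda^*,\hat g\rangle$, and concavity give
$$\begin{aligned}\langle v,\nabla U(\lambda)\rangle&\ge\alpha\langle\lambda^*,\nabla U(\lambda)\rangle-2\lambda_{\rm MAX}\xi\\&\ge\alpha\big(U(\lambda^*)-U(\lambda)+V\big)-R-V/2\\&\ge\alpha\big(U(\lambda^*)-U(\lambda)\big)-R,\end{aligned}$$
where the last step uses $\alpha\ge1/2$.

The entries of the Hessian of $U$ are at least $-T^2B$, so Taylor's formula gives
$$U(\lambda+v/K)\ge U(\lambda)+\frac{\langle v,\nabla U(\lambda)\rangle}K-\frac{m^2B}{2K^2}.$$
The gap $\Gamma_k=U(\lambda^*)-U(\lambda(k))$ therefore satisfies
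$$\Gamma_{k+1}\le\Big(1-\frac\alpha K\Big)\Gamma_k+\frac RK+\frac{m^2B}{2K^2},\qquad\text{so}\qquad\Gamma_K\le e^{-\alpha}U(\lambda^*)+R+\frac{m^2B}{2K}.$$
Finally, $e^{-\alpha}\le e^{\epsilon_1-1}$, and (4) gives
$$\frac RB\le\frac{8m^2\Lambda}{N_1}+\frac{8m\Lambda}{N_1}+\frac{8m}{N_2}\le\frac{Pm^2}{2K}+\frac{\lambda_{\rm MAX}}{2K}+\frac{\lambda_{\rm MAX}}K.$$
Since $P\ge1$, this proves (5). ∎

*Remark.* For every $T$, (5) also holds with $N_2=1$ and $N_1\ge72T^2K^2\Lambda(n'+1)$, which is the order of the product $N_1N_2$ in [1]. If $TK\ge1$, repeat the proof with $\eta=1/(m+1+8TK)$. Then $1/\eta\le9TK(n'+1)$, and so $R\le2\lambda_{\rm MAX}B/K$. If $TK<1$, then $U(\lambda^*)\le mB\le\lambda_{\rm MAX}B/K$, and (5) is immediate.

## References

[1] Y. Li, L. Su, C. Joe-Wong, E. Yeh, and S. Ioannidis, "Distributed experimental design networks," in *IEEE INFOCOM*, 2024. arXiv:2401.04996.

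[2] Y. Liu, Y. Li, L. Su, E. Yeh, and S. Ioannidis, "Experimental design networks: A paradigm for serving heterogeneous learners under networking constraints," in *IEEE INFOCOM*, 2022. arXiv:2201.04830.

[3] T. Horel, S. Ioannidis, and S. Muthukrishnan, "Budget feasible mechanisms for experimental design," in *LATIN*, 2014.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[5] A. A. Bian, B. Mirzasoleiman, J. M. Buhmann, and A. Krause, "Guaranteed non-convex optimization: Submodular maximization over continuous domains," in *AISTATS*, 2017.

[6] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *STOC*, 2011. arXiv:1103.0040.

[7] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," arXiv:2304.05129, 2023.

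[8] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, 1942.

[9] E. Hazan and H. Luo, "Variance-reduced and projection-free stochastic optimization," in *ICML*, 2016.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[11] D. Feijer and F. Paganini, "Stability of primal–dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, 2010.
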